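# Short lists and patience in the screening of strategic experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal offers a contract with bounded payments to an expert who has discount factor $\beta$. The expert claims to know a list of at most $k$ processes, one of which generates the data, and he evaluates contracts by their worst case. We ask how much more a contract can be worth to every expert who has such a list than to an uninformed expert.

For independent, identically distributed binary data we determine this margin up to absolute constant factors, for all $k$ and $\beta$. It decays in $k$ at the exact geometric rate $(1-\sqrt{1-\beta^2})/(1+\sqrt{1-\beta^2})$. For Markov chains of a fixed order on a finite set, with a known initial history, $d$ free parameters and $\beta\ge 1/2$, the margin tends to zero if and only if $k(1-\beta)^{d/2}\to\infty$.

## 1. Introduction

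Experts seldom commit to a single theory. They offer a few scenarios and assert that one of them is right. A client should tolerate some of this, since real knowledge is often partial. But a long enough list can be produced by someone who knows nothing. This paper asks how long the list may be.

We use the standard model of strategic experts. A principal, Alice, offers a contract to a self-proclaimed expert, Bob. Payments depend on what Bob announces at the outset and on the data that follow. Alice would like Bob to accept if he is informed and to refuse otherwise.

Olszewski and Sandroni (2007) showed that she cannot achieve this when every theory is allowed. Restricting the theories can help (Olszewski and Sandroni, 2009; Al-Najjar et al., 2010), as can an expert's ability to acquire information (Whitmeyer and Zhang, 2026). However, Al-Najjar and Sandroni (2013) proved that screening fails if payments are bounded, Bob discounts the future, and the class of theories is closed under equal-weight mixtures.

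Al-Najjar and Sandroni add two observations. An expert who must name one independent, identically distributed (i.i.d.) process can be screened. An expert who may name any finite set of processes cannot. We study the range between these cases, in which Bob names at most $k$ processes.

The *margin* of a contract is its value to the worst-off informed expert minus its value to the uninformed expert. Suppose the data are tosses of a coin of unknown bias, and payments in each period lie in $[-1,1]$. We show that the best margin is within absolute constant factors of

$$
(1+\beta^2\gamma k)^{1/2}\left(\frac{1-\gamma}{1+\gamma}\right)^{k},\qquad \gamma=\sqrt{1-\beta^2}.
$$

So screening is possible for every $k$, but the stakes it requires grow exponentially in $k$. At given stakes, the affordable length of the list grows only as the square root of Bob's horizon $1/(1-\beta)$. For Markov chains with $d$ free parameters, the square root becomes the power $d/2$.

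The link between screening and the distance from a mixture to the permitted theories is known. Babaioff et al. (2011) give a qualitative version for contracts. Pomatto (2021) characterizes testable classes by total variation distance, without discounting. Our Lemma 5 is a version of this link. Our contribution is to compute the distance, which means finding how well $k$ coins can imitate an arbitrary mixture of coins over $t$ tosses.

The closest results on that problem come from statistics and information theory, where the scale $k\approx\sqrt t$ is familiar. Wu and Verdú (2010) approximate Gaussian mixtures by Gauss quadrature. Ma et al. (2024) use low-rank trigonometric moment matrices to find the required number of Gaussian components up to a constant factor, which leaves a constant in the exponent of the error undetermined. Baniasadi et al. (2026) and Favano et al. (2026) adapt the rank argument to coins and bound from below the $\chi^2$ divergence from the Jeffreys mixture. Their bound has the right exponential order. But bounded payments call for total variation, and the direct conversion loses a factor of order $\sqrt t$, so the converted bound vanishes at the critical scale.

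We borrow the quadrature, the Jeffreys benchmark and the rank idea from these papers. We obtain upper and lower bounds in total variation that agree up to an absolute factor for all $t$ and $k$.

Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. The proofs are in Section 5.

## 2. Basic definitions

In each period an outcome from a finite set $S$, with $|S|\ge2$, is observed. A history of length $t$ is denoted $s_t\in S^t$.

Fix $r\ge0$ and a commonly known history of length $r$ that precedes period one. Let $K$ be the compact set of all transition rules $p(b\mid a)$, where $a\in S^r$ and $b\in S$. Each $p\in K$ defines a Markov chain $P_p$ of order $r$, with expectation $E_p$. Alice and Bob both know that one of these chains generates the data. The number of free parameters is
$$d=|S|^r(|S|-1).$$
When $r=0$ the processes are i.i.d. The *coin case* is $r=0$, $S=\{0,1\}$. There $K=[0,1]$, and $p$ is the probability of outcome 1.

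A *prior* is a probability measure $\nu$ on $K$. It defines the process $P_\nu=\int P_p\,d\nu$, with expectation $E_\nu$. The *Jeffreys prior* $J$ on $[0,1]$ has density $1/(\pi\sqrt{p(1-p)})$. It is the law of $\cos^2(\theta/2)$ for a uniform angle $\theta$.

A *bet* at period $t$ is a function $u:S^t\to[-1,1]$. We write
$$\|P_\nu-P_\mu\|_t=\sum_{s_t}|P_\nu(s_t)-P_\mu(s_t)|=\max_u|E_\nu u-E_\mu u|,$$
where the maximum is over bets at period $t$.

### 2.1. Contracts

Fix $k\ge1$. A *list* is a nonempty subset of $K$ with at most $k$ elements. If Bob accepts Alice's offer, he announces a list $L$ at period zero. A *contract* specifies an initial transfer $u(L,\varnothing)$, bounded in $L$, and a bet $u(L,\cdot)$ for each list and each period $t\ge1$. Bob has discount factor $\beta\in(0,1)$, and his payoff on the path $s$ is
$$U(L,s)=u(L,\varnothing)+(1-\beta)\sum_{t\ge1}\beta^t u(L,s_t).$$

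Bob may draw his announcement from a finitely supported lottery $\zeta$. If he knows only that $p\in X\subseteq K$, he values the contract at
$$v(X)=\sup_\zeta\,\inf_{p\in X}E^\zeta E_pU.$$

**Definition 1.** An *informed* expert knows a list $L$ that contains the true $p$, and his value is $v(L)$. The *uninformed* expert has value $v(K)$.

**Definition 2.** The *margin* of a contract is $\inf_Lv(L)-v(K)$. The supremum of the margin over all contracts is $V_k(\beta)$.

If the margin is positive, Alice can adjust the initial transfer so that every informed expert values the contract above a given participation cost and the uninformed expert values it below that cost.

The size of the margin determines the stakes. Suppose Bob's cost is an unknown number in $(0,\bar c]$, and Alice wants to separate the two kinds of expert whatever that cost is. She then needs a margin of $\bar c$. With payments in $[-M,M]$, this is possible if $M>\bar c/V_k(\beta)$ and impossible if $M<\bar c/V_k(\beta)$.

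## 3. Main results

Let
$$\gamma=\sqrt{1-\beta^2},\qquad \rho=\frac{1-\gamma}{1+\gamma}.$$

**Proposition 1.** *There are absolute constants $c,C>0$ such that, in the coin case, for all $k\ge1$ and $\beta\in(0,1)$,*
$$c\,(1+\beta^2\gamma k)^{1/2}\rho^k\ \le\ V_k(\beta)\ \le\ C\,(1+\beta^2\gamma k)^{1/2}\rho^k.$$
*The lower bound is achieved by a contract that does not depend on $\beta$ and under which it is optimal for an informed expert to announce his list.*

In particular, $V_k(\beta)^{1/k}\to\rho$. At $\beta=0.95$ we have $\rho\approx0.52$, so in the long run the required stakes almost double per additional candidate. Alice need not know how patient Bob is to come within a constant factor of the best margin. We do not optimize the constants, and the value of $c$ given by our proof is very small.

Proposition 1 follows from a result about each period. For $\tau\in[0,1]$ let
$$I(\tau)=\tfrac12\big[(1+\tau)\log(1+\tau)+(1-\tau)\log(1-\tau)\big].$$
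Put $\varepsilon(t,k)=e^{-tI(2k/t)}$ for $t\ge2k$, and $\varepsilon(t,k)=0$ for $t<2k$.

**Proposition 2.** *In the coin case the following hold for all $k\ge 1$, with an absolute constant $c>0$.*

*(a) For every prior $\nu$ there is a prior $\mu$ with at most $k$ atoms such that $\|P_\nu-P_\mu\|_t\le\frac{16}{\pi}\varepsilon(t,k)$ for all $t$.*

*(b) For every list $L$ and every $t$ there is a bet $u$ at period $t$ with $E_pu=0$ for $p\in L$, $E_pu\le0$ for all $p$, and $E_Ju\le-c\,\varepsilon(t,k)$. Hence $\|P_J-P_\mu\|_t\ge c\,\varepsilon(t,k)$ for every $\mu$ with at most $k$ atoms.*

For larger outcome sets and for dependent data, we determine the exponent up to constant factors.

**Proposition 3.** *Fix $S$ and $r$. There are $c,C>0$, depending only on $|S|$ and $r$, such that for all $k\ge1$ and $\beta\in[1/2,1)$,*
$$c\exp\!\big(-Ck^{1/d}\sqrt{1-\beta}\big)\le V_k(\beta)\le C\exp\!\big(-\tfrac14k^{1/d}\sqrt{1-\beta}\big).$$

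Thus, along any sequence of pairs $(k,\beta)$ with $\beta\ge1/2$, the margin tends to zero if and only if $k(1-\beta)^{d/2}\to\infty$. For small $\epsilon$, the largest $k$ that allows a margin of $\epsilon$ is of order
$$(1-\beta)^{-d/2}\,\big(\log(1/\epsilon)\big)^d.$$

Two variants have the same proofs.

First, Bob may claim to know a prior with at most $k$ atoms. This is the setting of Al-Najjar and Sandroni (2013) when the permitted theories are the mixtures of at most $k$ chains. Lemma 5 below applies with a prior's support as its list, so the bounds in Propositions 1 and 3 are unchanged.

Second, the weights $(1-\beta)\beta^t$ may be replaced by any summable weights $w_t\ge0$. In the coin case the best margin is then within absolute factors of $\sum_tw_t\,\varepsilon(t,k)$. For $w_t=t^{-1-a}$ with fixed $a>0$, this is of order $k^{-2a}$. So the exponential growth of the stakes is a consequence of exponential discounting.

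### 3.1. Intuition behind the proofs

By the minimax theorem, the uninformed expert does as well as an expert who holds the least favorable prior. The question is how much he would gain by holding a prior with $k$ atoms instead.

In the coin case, Bob's expected payoff from any announcement is a series in $p$ and $1-p$. It converges for all complex $p$ with
$$\beta\,(|p|+|1-p|)<1.$$
This region is an ellipse with foci 0 and 1. A function analytic in it is approximated on $[0,1]$ by polynomials of degree below $2k$ with an error of roughly $\rho^k$. Gauss quadrature replaces any prior by $k$ atoms without changing the expectation of such polynomials. This explains the upper bound.

For the lower bound, Alice takes a nonnegative polynomial that vanishes on Bob's list and fines him an unbiased estimate of its value at $p$. Test functions of this kind are classical in numerical integration (Bakhvalov, 1967). The difficulty is to keep the fine small after every history, however the list is placed. We do so by building the polynomial from an orthogonal projection and then adding zeros at suitable points outside $[0,1]$.

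## 4. Conclusion

For coins and Markov chains, a cap on the number of theories restores screening of an expert who discounts the future. How much it restores depends on the cap, on the expert's patience and on the number of parameters. For coins the trade-off is determined up to absolute constants. For $d\ge2$ we have found the critical length of the list, but not the best constant in the exponent.

## 5. Proofs

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. In the proof of Proposition 3, constants may depend on $|S|$ and $r$. We use the standard facts
$$I(\tau)=\sup_{y>0}(\tau y-\log\cosh y),\qquad \tau^2/2\le I(\tau)\le\tau^2.\tag{5.1}$$
For $0<\tau<1$ the supremum is attained where $\tanh y=\tau$.

Every complex $p$ can be written as $p=\cos^2(z/2)$, with $z=\theta+iy$ and $y\ge0$. Then
$$|p|+|1-p|=\cosh y,\qquad 4|p(1-p)|=\sin^2\theta+\sinh^2y.\tag{5.2}$$
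Under this substitution, polynomials $f,g$ in $p$ correspond to even trigonometric polynomials $F,G$ in $z$ of the same degrees.

**Lemma 1.** *Let $L\subset[0,1]^d$ have at most $k$ points, and let $N\ge1$ be an integer. There is a real polynomial $g$, of degree less than $N$ in each variable, such that $g=0$ on $L$, $0\le g\le N^d$ on $[0,1]^d$, and*
$$\int g\,dJ^{\otimes d}\ge N^d-2^dk.$$
*If $d=1$, then also $|G(\theta+iy)|\le\sum_{a=0}^{N-1}e^{(N-1-2a)y}$.*

**Proof.** For $z\in\mathbb C^d$, let $\mathbf e(z)\in\mathbb C^{N^d}$ have coordinates $e^{ia\cdot z}$, where each component of $a$ runs from $-(N-1)/2$ to $(N-1)/2$ in unit steps. Represent each point of $L$ by angles $(\theta_1,\dots,\theta_d)$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of all the vectors $\mathbf e(\pm\theta_1,\dots,\pm\theta_d)$. There are at most $2^dk$ such vectors. Set
$$G(z)=\mathbf e(-z)^{\mathsf T}\,\Pi\,\mathbf e(z).$$

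This is a trigonometric polynomial of degree less than $N$ in each variable. Changing the sign of one variable permutes the coordinates of $\mathbf e$, and this permutation commutes with $\Pi$. So $G$ is even in each variable and defines a polynomial $g$.

For real $z$ we have $G(z)=\|\Pi\mathbf e(z)\|^2\in[0,N^d]$, and this vanishes at the angles representing $L$. The mean of $G$ over uniform angles is $\operatorname{tr}\Pi\ge N^d-2^dk$. The last claim follows from $|G(z)|\le\|\mathbf e(-z)\|\,\|\mathbf e(z)\|$. $\square$

A real polynomial $f$ of degree at most $t$ has a unique expansion
$$f(p)=\sum_{j=0}^tf_j\binom tjp^j(1-p)^{t-j}.$$
Paying $f_j$ when outcome 1 occurs $j$ times in $t$ tosses has expectation $f(p)$. Let $B_t(f)=\max_j|f_j|$. Note that $f_0=f(0)$ and $f_t=f(1)$. Like Vinayak et al. (2019), we estimate the other coefficients through a generating function on a circle. Here the circle depends on $j$, which avoids losing a power of $t$.

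**Lemma 2.** *(a) For $0<j<t$ there is $\lambda\in(0,1]$ such that*
$$|f_j|\le\lambda\sqrt t\int_0^\pi|F(\theta+iy)|\,(\cosh y)^{-t}\,d\varphi,$$
*where $\theta$ and $y\ge0$ are functions of $\varphi$ that satisfy*
$$\tanh y=\lambda\sin(\varphi/2),\qquad|\sin\theta|=\lambda\cos(\varphi/2)\cosh y.\tag{5.3}$$

*(b) If $\deg f\le N\le t/2$ and $|f|\le1$ on $[0,1]$, then $B_t(f)\le6e^{2N^2/t}$.*

**Proof.** (a) Put $\alpha=j/t$, $\lambda=2\sqrt{\alpha(1-\alpha)}$, $D=\alpha e^{i\varphi}+1-\alpha$ and $p=\alpha e^{i\varphi}/D$. For $|\varphi|<\pi$ we have $D\neq0$. Expanding $D^tf(p)$ in powers of $e^{i\varphi}$ gives
$$f_j\binom tj\alpha^j(1-\alpha)^{t-j}=\frac1{2\pi}\int_{-\pi}^{\pi}D^tf(p)e^{-ij\varphi}\,d\varphi.$$
The factor multiplying $f_j$ is at least $(8t\alpha(1-\alpha))^{-1/2}=1/(\lambda\sqrt{2t})$ (Cover and Thomas, 2006, Lemma 17.5.1). The modulus of the integrand is even in $\varphi$.

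By (5.2), $\cosh y=1/|D|$ and $\sin^2\theta+\sinh^2y=\lambda^2\cosh^2y$. Since $|D|^2=1-\lambda^2\sin^2(\varphi/2)$, we obtain (5.3) and the bound.

(b) The maximum principle gives $|F(\theta+iy)|\le e^{Ny}$. By (5.1), $e^{Ny}(\cosh y)^{-t/2}\le e^{2N^2/t}$. The remaining factor is
$$(\cosh y)^{-t/2}=(1-\lambda^2\sin^2(\varphi/2))^{t/4}\le e^{-t\lambda^2\varphi^2/(4\pi^2)}.$$
Its integral is at most $\pi^{3/2}/(\lambda\sqrt t)$, and $\pi^{3/2}<6$. $\square$

**Lemma 3.** *Let $n=2k\le t$ and $\Lambda=e^{tI(n/t)}$. For every list $L\subset[0,1]$ there is a polynomial $f$ of degree at most $t$ such that $f\ge0$ on $[0,1]$, $f=0$ on $L$, $\int f\,dJ\ge1/2$ and $B_t(f)\lesssim\Lambda$.*

**Proof.** Let $\tau=n/t$ and $\sigma=\sqrt{t(1-\tau^2)}$. Then $\sigma^2/2\le t-n\le\sigma^2$.

*Case 1: $\tau\sigma\ge200$.* Define $\eta$ by $\tanh\eta=\tau$, so that $\sigma=\sqrt t/\cosh\eta$. Let $h=\min\{\eta,1\}$ and $m=\lceil1/h\rceil$. Then
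$$\tau\le h,\qquad1\le mh\le2,\qquad(m-1)\eta\le1,\qquad\sigma\ge100m.$$
Take $G$ from Lemma 1 with $d=1$ and $N=n+m$, and set
$$F=\frac{G\,W}{m},\qquad W(z)=1-\frac{\cos2mz}{\cosh2m\eta}.$$
The degree of $F$ is less than $n+3m\le t$. On the real line $1/2\le W\le2$. So $f$ is nonnegative, vanishes on $L$, and has $\int f\,dJ\ge1/2$. It remains to bound $B_t(f)$. Throughout, let $x=|y-\eta|$, and note that $e^{-x}\le\cosh y/\cosh\eta\le e^x$.

We first bound $G$. Define $\Phi\ge0$ by
$$e^{ny}(\cosh y)^{-t}=\Lambda e^{-\Phi(y)}.$$
Then $\Phi(\eta)=\Phi'(\eta)=0$ and $\Phi''(y)=t/\cosh^2y\ge\sigma^2e^{-2x}$. Integrating twice,
$$\Phi(y)\ge\tfrac14\sigma^2(2x-1+e^{-2x})\ge\tfrac14\sigma^2\min\{x^2,x\}\ge\tfrac14(\sigma x-1).\tag{5.4}$$
By Lemma 1,
$$|G(z)|\le e^{(n+m-1)y}\min\{N,(1-e^{-2y})^{-1}\}.$$
If $y\ge h/2$, the minimum is at most $1+1/h\le2m$. If $y<h/2$, then
$$\Phi(y)\ge\int_{h/2}^h(w-h/2)\,\frac{t}{\cosh^21}\,dw\ge\frac{th^2}{20},$$
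so $N/m\le1+th^2\le1+20\Phi(y)$. In both cases the minimum is at most $m(2+20\Phi)\lesssim me^{\Phi/2}$. Also $e^{(m-1)y}\le e^{1+mx}$. With (5.4), this gives
$$m^{-1}|G(z)|(\cosh y)^{-t}\lesssim\Lambda\,e^{mx-\sigma x/8}.\tag{5.5}$$
Taking $y=0$ shows that $|f_0|,|f_t|\lesssim\Lambda$.

Next we bound $W$. It vanishes on $\pi\mathbb Z+i\eta$. The nearest point of this set is within $x+\frac\pi2|\sin\theta|$ of $z$, and $|W'|\le2me^{2mx}$ on the segment joining that point to $z$. Also $|W(z)|\le2e^{2mx}$. Hence
$$|W(z)|\lesssim e^{2mx}\min\{1,\ m(x+|\sin\theta|)\}.$$
On the curve (5.3) we have $\lambda\le|\sin\theta|+\tanh y$. Moreover $m\tanh y\le2+mx\le2e^{mx}$. Use the first term of the minimum for $|\sin\theta|\,|W|$ and the second for $\tanh y\,|W|$. This gives
$$\lambda|W(z)|\lesssim e^{3mx}(|\sin\theta|+x).\tag{5.6}$$

Since $\sigma\ge100m$, Lemma 2(a), (5.5) and (5.6) yield, for $0<j<t$,
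$$|f_j|\lesssim\Lambda\sqrt t\int_0^\pi(|\sin\theta|+x)\,e^{-\sigma x/12}\,d\varphi.$$
We treat the two terms separately. Differentiating (5.3) gives $|\sin\theta|\,d\varphi=2\,dy/\cosh y$. Therefore
$$\sqrt t\int_0^\pi|\sin\theta|\,e^{-\sigma x/12}\,d\varphi\le2\sigma\int_{\mathbb R}e^{x-\sigma x/12}\,dy\lesssim1.$$
For the other term, $xe^{-\sigma x/12}\lesssim\sigma^{-1}e^{-2x}$. By (5.3), $\cos(\varphi/2)\le1/\cosh y$, so $\cosh\eta\,\cos(\varphi/2)\le e^x$. Therefore
$$\sqrt t\int_0^\pi xe^{-\sigma x/12}\,d\varphi\lesssim\int_0^\pi\frac{\cosh\eta\;d\varphi}{1+\cosh^2\eta\,\cos^2(\varphi/2)}\le\pi.$$
This completes Case 1.

*Case 2: $\ell:=t-n\le1200^2$.* Let $f=g$ be given by Lemma 1 with $N=n+1$. Only the bound on $B_t(f)$ needs proof. With $\xi=\tanh y$, we claim that
$$|F(z)|(\cosh y)^{-t}\le(1-\xi^2)^{\ell/2}\sum_{a=0}^n(1+\xi)^{n-a}(1-\xi)^a\lesssim2^nn^{-\ell/2}e^{-n(1-\xi)/4}.$$
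The first inequality is Lemma 1. For $\xi\le1/2$, the middle expression is at most $(n+1)(3/2)^n$, which suffices because $3/4<e^{-1/4}$ and $\ell$ is bounded. For $\xi\ge1/2$, the sum is at most $\frac32\,2^ne^{-n(1-\xi)/2}$, and $(1-\xi^2)^{\ell/2}\lesssim n^{-\ell/2}e^{n(1-\xi)/4}$. This proves the claim.

On the curve (5.3), $1-\xi\ge\frac12\cos^2(\varphi/2)$. So the integral of $e^{-n(1-\xi)/4}$ over $\varphi$ is $\lesssim n^{-1/2}\lesssim t^{-1/2}$. Lemma 2(a), together with the value $\xi=0$ for $f_0$ and $f_t$, gives $B_t(f)\lesssim2^nn^{-\ell/2}$. Finally, by (5.1),
$$\Lambda\ge(1+\xi)^n(1-\xi^2)^{\ell/2}\quad\text{for all }\xi\in(0,1).$$
The choice $\xi=1-1/n$ gives $\Lambda\ge2^{n-1}n^{-\ell/2}$.

*Case 3: neither of the above.* If $\tau\ge1/2$, then $t-n\le\sigma^2<400^2$, which is excluded. So $\tau<1/2$, and $\tau\sigma<200$ gives $n<400\sqrt t$. Choose an even integer $n'\in[400\sqrt t,600\sqrt t]$. Since $t>1200^2$, we have $n'\le t/2$, and the pair $(n',t)$ falls under Case 1. The list $L$ has at most $n'/2$ points. Case 1 therefore provides $f$ with
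$$B_t(f)\lesssim e^{tI(n'/t)}\le e^{600^2}\lesssim1\le\Lambda.\qquad\square$$

**Lemma 4.** $(1-\beta)\sum_{t\ge1}\beta^t\varepsilon(t,k)\asymp(1+\beta^2\gamma k)^{1/2}\rho^k$.

**Proof.** Let $n=2k$. For real $t\ge n$, define $\psi$ by $\beta^te^{-tI(n/t)}=\rho^ke^{-\psi(t)}$. For $t>n$,
$$\psi'(t)=\frac12\log\frac{1-n^2/t^2}{\beta^2},\qquad\psi''(t)=\frac{n^2}{t(t^2-n^2)}.$$
At $t^*=n/\gamma$, substitution gives $\psi(t^*)=\psi'(t^*)=0$. Put
$$\delta=t^*-n=\frac{n\beta^2}{\gamma(1+\gamma)},\qquad w=\max\{\gamma^{-2},\ \sqrt\delta/\gamma\}\ge1.$$
Since $1-\beta\asymp\gamma^2$, we have $(1-\beta)w\asymp(1+\beta^2\gamma k)^{1/2}$. So it suffices to prove that $\sum_{t\ge n}e^{-\psi(t)}\asymp w$.

The function $\psi''$ is decreasing, and $\psi''(t^*)=\gamma^2/((1+\gamma)\delta)$. Hence $\psi(t^*-x)\ge\gamma^2x^2/(4\delta)$ for $0\le x\le\delta$. For $x\ge0$, using $\beta^2t^*\le2\delta$,
$$\psi'(t^*+x)\ge\frac12\log\Big(1+\frac{\gamma^2x}{\beta^2(t^*+x)}\Big)\ge\frac{\gamma^2x}{4(2\delta+x)}.$$
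Thus $\psi(t^*+x)\ge\min\{\gamma^2x^2/(32\delta),\ \gamma^2x/16\}$. Summing gives the upper bound.

For the lower bound, note that
$$\psi(t^*+x)\le\min\{\gamma^2x^2/(2\delta),\ x\log(1/\beta)\}.$$
If $\beta\ge1/2$, then $\log(1/\beta)\lesssim\gamma^2$. If $\beta<1/2$ and $\delta\ge1$, then $w\lesssim\sqrt\delta/\gamma$. In either case $\psi\lesssim1$ on $[t^*,t^*+w]$, an interval that contains at least $w/2$ integers. If $\beta<1/2$ and $\delta<1$, then $w\lesssim1$ and one term is enough:
$$e^{-\psi(n)}=\Big(\frac{1+\gamma}2\Big)^n\ge1-\frac{\gamma\delta}2\ge\frac12.\qquad\square$$

We need the following special case of the minimax theorem.

**Theorem 5.1** (Fan, 1953). *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $H:X\times Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_X\sup_YH=\sup_Y\min_XH$.*

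**Lemma 5.** *(a) Suppose that for every prior $\nu$ there is a prior $\mu$ with at most $k$ atoms such that $\|P_\nu-P_\mu\|_t\le a_t$ for all $t$. Then $V_k(\beta)\le(1-\beta)\sum_t\beta^ta_t$.*

*(b) Fix a prior $\nu$. Suppose that for every list $L$ and every $t$ there is a bet $u$ at period $t$ with $E_pu\ge0$ for $p\in L$ and $E_\nu u\le-b_t$. Then $V_k(\beta)\ge(1-\beta)\sum_t\beta^tb_t$.*

**Proof.** (a) Fix a contract and let $H(\nu,\zeta)=E^\zeta E_\nu U$. For each list, $p\mapsto E_pU$ is a uniformly convergent series of polynomials. So $H$ is continuous in $\nu$ on the weak\*-compact set of priors. By Theorem 5.1, $v(K)=\sup_\zeta H(\nu,\zeta)$ for some $\nu$. Let $L$ be the support of the corresponding $\mu$. Then
$$v(L)\le\sup_\zeta H(\mu,\zeta)\le v(K)+(1-\beta)\sum_t\beta^ta_t.$$

(b) Use these bets, with no initial transfer. Announcing $L$ shows that $v(L)\ge0$. Under $\nu$, every announcement has expected payoff at most $-(1-\beta)\sum_t\beta^tb_t$. This bounds $v(K)$. $\square$

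**Theorem 5.2** (Achieser, 1956). *Let $F$ be $2\pi$-periodic, real on the real line, and analytic with $|F|\le1$ in the strip $|\operatorname{Im}z|<\eta$. For every $n\ge1$, some trigonometric polynomial of degree less than $n$ is within $\frac8\pi e^{-n\eta}$ of $F$ on the real line.*

If $F$ is even, the approximant can be made even by symmetrizing.

**Proof of Proposition 2.** (a) If $\nu$ is supported on at most $k$ points, take $\mu=\nu$. Otherwise let $\mu$ be the $k$-point Gauss quadrature of $\nu$. It is a probability measure on $[0,1]$ that agrees with $\nu$ on polynomials of degree less than $2k$.

For a bet $u$ at period $t$, the function $f(p)=E_pu$ is a polynomial of degree at most $t$. This settles the case $t<2k$. In general, (5.2) gives
$$|F(z)|\le(|p|+|1-p|)^t=(\cosh y)^t.$$
By Theorem 5.2, for every $\eta>0$,
$$|E_\nu u-E_\mu u|\le\tfrac{16}\pi(\cosh\eta)^te^{-2k\eta}.$$
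For $t\ge 2k$, take the infimum over $\eta$ and use (5.1).

(b) For $t<2k$ take $u=0$. Otherwise take $f$ from Lemma 3, and pay $-f_j/B_t(f)$ when outcome 1 has occurred $j$ times. The expectation of this bet is $-f(p)/B_t(f)$, which has the three required properties. For the last claim, let $L$ be the support of $\mu$. $\square$

**Proof of Proposition 1.** Proposition 2 and Lemma 5 give
$$V_k(\beta)\asymp(1-\beta)\sum_t\beta^t\varepsilon(t,k).$$
Now apply Lemma 4. The bets of Proposition 2(b) do not depend on $\beta$. Under these bets no announcement has a positive expected payoff, while any list that contains the true $p$ has expected payoff zero. So truthful announcement is optimal. $\square$

**Proof of Proposition 3.** *Upper bound.* We match moments by Carathéodory's theorem, as Ghosal and van der Vaart (2001) do for normal mixtures. Let $m=\lfloor k^{1/d}/2\rfloor$. If $m=0$, the bound $V_k(\beta)\le2$ from Lemma 5(a) suffices. So assume $m\ge1$, in which case $m\ge k^{1/d}/4$.

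Write each row of transition probabilities as
$$q_1,\quad(1-q_1)q_2,\quad\dots,\quad(1-q_1)\cdots(1-q_{|S|-1}).$$
This parametrizes $K$ by $q\in[0,1]^d$, and every prior on $K$ is the image of a prior on the cube. For a bet $u$ at period $t$, let $f(q)$ be its expectation.

Replace one coordinate of $q$ by $\cos^2(z/2)$ and keep the others in $[0,1]$. By (5.2), the absolute values in each row sum to at most $\cosh y$. So $|f|\le(\cosh y)^t$.

Let $T_i$ be the de la Vallée Poussin operator in the angle of coordinate $i$, that is, twice the Fejér mean of degree $2m-1$ minus the Fejér mean of degree $m-1$. In the supremum norm, $\|T_i\|\le3$. It fixes polynomials of degree at most $m$ in $q_i$, and its output has degree less than $2m$ in $q_i$. Theorem 5.2 gives $\|f-T_if\|_\infty\lesssim(\cosh\eta)^te^{-m\eta}$ for every $\eta>0$. Since
$$f-T_1\cdots T_df=\sum_iT_1\cdots T_{i-1}(f-T_if),$$
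the same bound, up to a constant, holds for the left side.

By Carathéodory's theorem, any prior $\nu$ on the cube has the same moments of degree less than $2m$ in each variable as some prior $\mu$ with at most $(2m)^d\le k$ atoms. Hence
$$\|P_\nu-P_\mu\|_t\lesssim(\cosh\eta)^te^{-m\eta}\quad\text{for all }t.$$
Choose $\cosh\eta=\beta^{-1/2}$. Then $\eta\ge\tanh\eta=\sqrt{1-\beta}$ and $(1-\beta)\sum_t\beta^{t/2}\le2$. Lemma 5(a) gives $V_k(\beta)\lesssim e^{-m\sqrt{1-\beta}}$.

*Lower bound.* Fix $b_0\in S$, and embed $K$ in $[0,1]^d$ through the coordinates $p(b\mid a)$ with $b\ne b_0$. Let $\nu$ be uniform on $[1/(2|S|),1/|S|]^d\subset K$. Then $\nu\le C_0J^{\otimes d}$ for a constant $C_0$.

Given a list $L$, apply Lemma 1 with $N=\lceil2(2C_0k)^{1/d}\rceil$ and put $f=g/N^d$. Then $0\le f\le1$ on the cube, $f=0$ on $L$, and
$$\int(1-f)\,d\nu\le C_02^dk/N^d\le1/2.$$
Let $\ell\ge2N$ be an integer. Applying Lemma 2(b) in each variable in turn gives numbers $f_j$, for $j\in\{0,\dots,\ell\}^d$, with
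$$|f_j|\le B:=6^de^{2dN^2/\ell}.$$
They satisfy $Ef_j=f(p)$ when the coordinates of $j$ are independent binomial variables with $\ell$ trials and success probabilities $p(b\mid a)$.

We obtain such variables from the successor sequences of the chain, a standard device in the study of mixtures of Markov chains (compare Diaconis and Freedman, 1980). For each $a\in S^r$, independently, draw an infinite i.i.d. sequence with law $p(\cdot\mid a)$. Whenever the last $r$ outcomes are $a$, let the next outcome be the first unused term of that sequence. This generates $P_p$.

Split the first $(|S|-1)\ell$ terms of the sequence for $a$ into blocks of length $\ell$, one for each $b\ne b_0$. Let $j_{a,b}$ count the occurrences of $b$ in its block. Then $E_pf_j=f(p)$ for every $p\in K$.

Let $\Gamma$ be the event that all these terms have been used by period $t$. The history $s_t$ determines whether $\Gamma$ occurs and, if it does, determines $j$. Define the bet $u=-f_j/B$ on $\Gamma$ and $u=1$ off $\Gamma$. Then $0\le u+f_j/B\le2\cdot\mathbf 1_{\Gamma^c}$, so
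$$E_pu\ge0\ \text{ for }p\in L,\qquad E_\nu u\le-\frac1{2B}+2P_\nu(\Gamma^c).$$

On the support of $\nu$, every transition probability is at least $1/(2|S|)$. So in any $r+1$ consecutive periods, whatever the past, a term of the sequence for $a$ is used with probability at least $(2|S|)^{-r}$. By comparison with a binomial variable and Hoeffding's inequality, there is $c_1>0$ such that the choice $\ell=\lfloor c_1t\rfloor$ gives $P_\nu(\Gamma^c)\lesssim e^{-c_1t}$.

Let $t\ge C_1N$, with $C_1$ a sufficiently large constant. Then $\ell\ge\max\{2N,c_1t/2\}$ and $B\le6^de^{c_1t/2}$, and so $2P_\nu(\Gamma^c)\le1/(4B)$. Thus
$$E_\nu u\le-\frac1{4B}\le-c_2e^{-C_2N^2/t}$$
for constants $c_2,C_2>0$.

Use these bets from period $t_0=\lceil C_1N/\sqrt{1-\beta}\,\rceil$ on, and zero bets before. Lemma 5(b) gives
$$V_k(\beta)\ge c_2\,\beta^{t_0}e^{-C_2N^2/t_0}.$$
Since $\beta\ge e^{-2(1-\beta)}$ for $\beta\ge1/2$, and $N\lesssim k^{1/d}$, the lower bound follows. $\square$
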